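# The Price of Independence in Multitaper Spectrogram Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian spectrogram estimators, including the dynamic multitaper method of Das and Babadi, become tractable by treating groups of time-frequency coefficients as independent given the spectrum. We determine how accurate such a likelihood can be, over all orthogonal transforms. The data are complex Gaussian, and their log-spectrum is an underspread Gaussian field with variance $\kappa$ and lag-Doppler spread $\sigma$. If at most $K\lesssim1/\sigma$ coefficients are modeled jointly, the least Kullback–Leibler error per sample is of order $\sigma\log(1/\sigma)/\log(2K)$. A fast multiresolution transform attains this order, and no sliding window does when $1\ll K\ll1/\sigma$. For $K=1$ we find the exact asymptotic value $\frac{\pi\kappa}{2}\sigma\log(1/\sigma)$, and in this case a sliding window is optimal among all orthonormal bases. Non-overlapping windows have error at least of order $\sigma^{2/3}$, even when each channel may depend arbitrarily across windows. The logarithmic lower bounds rest on one inequality for closed loops of unitary matrices and require no lattice structure.

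**Index Terms**—Non-stationary spectral analysis, multitaper analysis, underspread processes, Whittle likelihood, Balian–Low theorem.

## I. Introduction

Likelihood-based analysis of a time-varying spectrum usually begins by transforming the record into time-frequency coefficients and treating them as independent given the spectrum. The multitaper method [2] does so for the eigen-coefficients of one window. State-space multitaper methods [1], [3] add a dynamic model across windows. Das and Babadi [1] observe that overlapping windows create dependence that obstructs precise statistical assessment. They therefore use disjoint windows and let the state-space model restore smoothness.

For non-stationary data the independence assumption is never exact, and this raises three questions. First, how small can its error be made by choosing the transform well? Second, how much is gained by modeling $K$ coefficients jointly, for instance the $K$ eigen-coefficients of one time-frequency cell? Third, can dependence across windows make up for the absence of overlap?

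Existing work bounds the error of particular transforms [5]–[8]. The Balian–Low theorem and its refinements [9], [10] limit the localization of transforms generated by a lattice. These results leave open whether an unstructured transform can do much better.

In this paper we answer the three questions for underspread complex Gaussian processes. The main result is that joint modeling of $K$ coefficients *divides* the Balian–Low logarithm by $\log(2K)$, and that nothing more is possible. For a sliding window the error remains at least of order $\sigma\log(1/(K\sigma))$. Hence the sliding window, which we show to be asymptotically optimal for $K=1$, ceases to be optimal as $K$ grows.

Section II formulates the problem. Section III constructs the two optimal transforms, Section IV states the theorems, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem Formulation

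### A. Non-stationary Processes and Time-Varying Spectrum

We identify $\mathbb C^T$ with $T$-periodic sequences. Let $\Lambda=\mathbb Z\times T^{-1}\mathbb Z$. For $k=(\tau,g)$ and $l=(\tau',g')$ in $\Lambda$, put $k\wedge l=\tau g'-g\tau'$. The time-frequency shifts and their product rule are

$$
(U_kx)_t=e^{2\pi ig(t-\tau/2)}x_{t-\tau},\qquad U_kU_l=e^{-\pi i\,k\wedge l}\,U_{k+l}.\tag{1}
$$

The time-frequency plane is $\mathbb G=\Lambda/(T\mathbb Z\times\mathbb Z)$. Each point $z=(t,f)$ has mass $1/T$, and $\int dz$ denotes the corresponding sum. For $z\in\mathbb G$ the matrix $U_z$ is defined up to sign. The matrices $T^{-1/2}U_z$ form an orthonormal basis for the Frobenius inner product, and $U_zU_kU_z^*=e^{-2\pi i z\wedge k}U_k$.

The time-varying spectrum is $S=e^h$. Here $h$ is a real, centered, stationary Gaussian field on $\mathbb G$ with covariance $\kappa r(z)$, where $\kappa>0$ and

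$$
r(z)=\int\cos(2\pi z\wedge k)\,\mu(dk).\tag{2}
$$

The lag-Doppler profile $\mu$ is a symmetric probability measure on $\Lambda$. Let $\tau_0^2=\int\tau^2d\mu$ and $g_0^2=\int g^2d\mu$, both assumed positive, and define

$$
\sigma=\tau_0g_0,\qquad \ell=\log(1/\sigma),\qquad w=\sqrt{\tau_0/g_0},\qquad |(t,f)|^2=t^2/w^2+w^2f^2 .
$$

On $\mathbb G$ we use the shortest representative. We make two assumptions, with a fixed constant $C_0$.

- **(A1)** $\int\tau g\,d\mu=0$, and $|\tau|\le C_0\tau_0$, $|g|\le C_0g_0$ on the support of $\mu$.
- **(A2)** $1-r(z)\ge C_0^{-1}\min(1,\sigma|z|^2)$ on $\mathbb G$.

With $\sigma$ small, (A1) is the underspread condition of [5], [6]. Condition (A2) excludes a log-spectrum that repeats itself within the record. Both hold, with an absolute $C_0$, when $\mu$ is uniform on a centered rectangle with at least three points per side.

Throughout, $c$ and $C$ are positive constants depending only on $C_0$ and $\kappa$, and $\sigma$ is below a threshold depending only on them. By (A1), $\tau_0\ge1/C_0$ and $g_0\ge1/(C_0T)$. Hence the mesh of $\Lambda$ satisfies

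$$
\delta:=\max(1/w,\,w/T)\le C_0\sqrt\sigma,\tag{3}
$$

and both sides of $\mathbb G$ have length at least $1/\delta$. Taylor expansion of (2) gives

$$
2\pi^2\sigma|z|^2(1-C\sigma|z|^2)\le1-r(z)\le2\pi^2\sigma|z|^2.\tag{4}
$$

Let $\varphi$ be the unit vector proportional to $(1-|t|/w)_+$, and put $\varphi_z=U_z\varphi$. For a function $u$ on $\mathbb G$ define $\operatorname{Op}(u)=\int u(z)\varphi_z\varphi_z^*\,dz$. The function $\chi(k)=\langle U_k\varphi,\varphi\rangle$ is real because $\varphi$ is real and even. Expansion in the basis $(U_z)$ and the bound $\|U_k\varphi-\varphi\|\le C|k|$ give

$$
\operatorname{Op}(1)=I,\qquad \operatorname{Op}(e^{2\pi i z\wedge k})=\chi(k)U_k,\qquad 1-C|k|^2\le\chi(k)\le1.\tag{5}
$$

Given $S$, the record $y$ is circular complex Gaussian with covariance $\Gamma=\operatorname{Op}(S)$. It is thus a superposition of independent atoms $\varphi_z$ with powers $S(z)$.

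### B. Windowed Transforms as Orthogonal Front Ends

A *front end* is a family $(P_b)$ of mutually orthogonal projections with sum $I$. Its *order* is the largest rank of a block $P_b$. It may depend on $T$, $\mu$ and $\kappa$, but not on $S$ or $y$. The associated model treats the vectors $P_by$ as independent given $S$. Among decompositions into subspaces, these are exactly the ones that discard nothing and split white measurement noise into independent parts. Two subclasses are of special interest.

A *sliding window* front end has blocks $P_b=U_{z_b}PU_{z_b}^*$ for a single projection $P$. The range of $P$ is spanned by $K$ tapers, which may have any length.

A *non-overlapping* front end starts from $T=NW$ and an orthonormal basis $u_1,\dots,u_W$ of $\mathbb C^W$ with symmetric envelopes, $|u_j(t)|=|u_j(W-1-t)|$. Sinusoids multiplied by even or odd tapers, including Slepian tapers, have such envelopes. Its $j$th block, or *channel*, is spanned by the copies of $u_j$ in all $N$ windows. Any dependence across windows is thus allowed within a channel, in particular the Markov dependence used in [1]. Refinements of such a front end are also called non-overlapping.

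### C. Motivation and Connection to Existing Literature

Approximate diagonalization of underspread operators by Gabor systems goes back to Kozek [5] and is surveyed in [6]. Local cosine bases are used in [7], and the log-likelihood error in a Wilson-type basis is analyzed in [8].

The closest lower bounds are of Balian–Low type. Nitzan and Olsen [9] prove that the generator of an orthonormal Gabor basis of $\mathbb C^T$ has spread of order at least $\log T$. The recent paper [10] gives a sharp Balian–Low theorem through vortices of the Zak transform, and covers lattice systems with several pulses per period. Without a lattice the picture changes: Bourgain [11] constructed an orthonormal basis of $L^2(\mathbb R)$ with bounded second moments, and the obstruction proved in [12] needs higher moments.

Our lower bounds build on the topological obstruction for almost commuting unitaries found by Voiculescu [13], in the winding number form of Exel and Loring [14]. The contributions of this paper are:

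1. the optimal order of the error for each block size $K$, with a fast transform that attains it;
2. the exact constant for $K=1$ over all orthonormal bases, at any fixed dynamic range;
3. a lower bound for disjoint windows that no coupling within channels can remove.

### D. Problem Formulation

Let $\Phi(A)=\sum_bP_bAP_b$. Among all laws with independent blocks, the closest to the law of $y$ given $S$ in Kullback–Leibler divergence is the product of the marginals. It is Gaussian with covariance $\Phi(\Gamma)$. The *error per sample* of the front end is therefore

$$
\mathcal K=\frac1T\,\mathbb E\big[\log\det\Phi(\Gamma)-\log\det\Gamma\big].\tag{6}
$$

A lower bound on $\mathcal K$ applies to every likelihood with this factorization, Gaussian or not. Our problem is to minimize $\mathcal K$ over front ends of a given order.

## III. Fast Front Ends via the Zak Transform

In this section $T$ is a power of two. Choose a power of two $W$ with $2^{-1/2}\le W/w\le2^{1/2}$, and put $N=T/W$. The Zak transform

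$$
(Zx)(t,f)=\sqrt W\sum_{n=0}^{N-1}x_{t+nW}\,e^{-2\pi inWf}
$$

has period $1/W$ in $f$, and is multiplied by $e^{2\pi iWf}$ when $t$ increases by $W$. It is unitary onto the functions on the cell $\Lambda/(W\mathbb Z\times W^{-1}\mathbb Z)$, which has $T$ points and mass one.

### A. The Sliding Window Front End

For $(t,f)\in\mathbb R^2$ let

$$
\Theta(t,f)=\sum_{n\in\mathbb Z}e^{-\pi(t+nW)^2/w^2}e^{-2\pi inWf},\qquad F=\Theta/|\Theta|.
$$

The function $\Theta$ has the same quasi-periodicity as $Zx$. It equals $e^{-\pi t^2/w^2}$ times a Jacobi theta function of $t/w+iwf$. It therefore has one simple zero per cell, at the grid point $z_*=(W/2,1/(2W))$. We set $F(z_*)=1$ and extend quasi-periodically.

Let $\zeta$ be the displacement from $z_*$ in the coordinates $(t/w,wf)$. On a neighborhood of the cell centered at $z_*$, $F$ equals $(\zeta_1+i\zeta_2)/|\zeta|$ times a smooth unimodular function. The derivatives of that function are bounded uniformly in $W/w$.

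Every signal can be written as $Z^{-1}(F\psi)$ with $\psi$ periodic. In this representation $U_k$ acts by

$$
\psi\mapsto a_k\,\psi(\cdot-k),\qquad a_k(z)=e^{2\pi ig(t-\tau/2)}F(z-k)/F(z).\tag{7}
$$

Define $\gamma=Z^{-1}F$. Its shifts by $(nW,j/W)$ correspond, up to sign, to the $T$ characters of the cell, so they form an orthonormal basis. This is the classical orthonormalized Gaussian [15], [16].

### B. The Multiresolution Front End

We now replace the characters by wavelets that vanish near $z_*$. Use the coordinates $\xi=((t-t_*)/W,\,W(f-f_*))\in\mathbb R^2/\mathbb Z^2$. Fix a smooth, real, even, $1$-periodic Meyer filter $m_0$. It satisfies $m_0(u)^2+m_0(u+\frac12)^2=1$, equals $1$ for $|u|\le\frac16$, and vanishes for $\frac13\le|u|\le\frac12$.

Put $m_1(u)=e^{-2\pi iu}m_0(u+\frac12)$, and $m_\iota(\xi)=m_{\iota_1}(\xi_1)m_{\iota_2}(\xi_2)$ for $\iota\in\{0,1\}^2$. Let $J$ be the largest integer with $2^J\le c_1\sigma^{-1/2}$, where $c_1$ is a small constant. By (3), $2^J$ divides $W$ and $N$. Define

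$$
\psi_{j,\iota,n}(\xi)=2^j\Psi_{j,\iota}(\xi)e^{-2\pi in\cdot\xi},\qquad
\Psi_{j,\iota}(\xi)=m_\iota(2^{j-1}\xi)\prod_{s=0}^{j-2}m_{00}(2^s\xi),\tag{8}
$$

where the position $n$ runs over the multiples of $2^j$ in $\mathbb Z_W\times\mathbb Z_N$.

The *detail* functions ($1\le j\le J$, $\iota\ne00$) and the *coarse* functions ($j=J$, $\iota=00$) together form an orthonormal basis on the cell. This is the standard separable periodic wavelet basis [17, Ch. 7]. Our atoms are $x_{j,\iota,n}=Z^{-1}(F\psi_{j,\iota,n})$.

For $K\ge4$ let $L=\lfloor\log_4K\rfloor$. Divide the scales $1,\dots,J$ into consecutive groups of $L$, the last possibly shorter. For a group with largest scale $j_1$, tile $\mathbb Z_W\times\mathbb Z_N$ by dyadic squares of side $2^{j_1}$. A block consists of the detail atoms with scale in one group and position in one square. It has at most $4^L-1\le K$ elements. Each coarse atom is its own block. For $K<4$ we use the basis of Section III-A.

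Both transforms can be computed in $O(T\log T)$ operations with the FFT.

## IV. Theoretical Analysis

### A. Leakage Interpretation

The error (6) is governed by the energy that small shifts move between blocks. Define

$$
\mathcal L(k)=\frac1T\|U_k-\Phi(U_k)\|_F^2=\frac1T\sum_b\|(I-P_b)U_kP_b\|_F^2,\qquad \mathcal L=\int\mathcal L(k)\,\mu(dk).
$$

**Proposition 1.** *Every front end satisfies*

$$
\mathcal L(k)\le C(1+|k|^2/\sigma)\,\mathcal L\quad(k\in\Lambda),\qquad c\,\mathcal L\le\mathcal K\le C(\mathcal L+\sigma).
$$

### B. Optimal Error

Assume (A1) and (A2). The lower bounds below hold for every $T$.

**Theorem 1.** *Let $1\le K\le c/\sigma$.*

*(i) Every front end of order at most $K$ satisfies*

$$
\mathcal K\ge c\,\frac{\sigma\log(1/\sigma)}{\log(2K)}.
$$

*(ii) If $T$ is a power of two, the front end of Section III-B has order at most $K$ and satisfies*

$$
\mathcal K\le C\,\frac{\sigma\log(1/\sigma)}{\log(2K)}.
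$$

*(iii) Every sliding window front end of order $K$ satisfies $\mathcal K\ge c\,\sigma\log\frac1{K\sigma}$.*

**Theorem 2.** *Every orthonormal basis, regarded as a front end of order one, satisfies*

$$
\mathcal K\ge\frac{\pi\kappa}{2}\,\sigma\log\frac1\sigma-C\sigma\log\log\frac1\sigma .
$$

*If $T$ is a power of two, the basis of Section III-A satisfies $\mathcal K\le\frac{\pi\kappa}{2}\sigma\log\frac1\sigma+C\sigma$.*

**Theorem 3.** *Every non-overlapping front end with $W\ge2C_0\tau_0$ satisfies $\mathcal K\ge c\,\sigma^{2/3}$. If $T$ is a power of two, this order is attained by the windowed DFT with independent coefficients and $W\asymp\tau_0\sigma^{-2/3}$.*

Several remarks follow.

***Remark 1.*** In the locally stationary scaling [4], $\tau_0$ and $Tg_0$ stay fixed, so $\sigma\asymp1/T$. The least total error $T\mathcal K$ is then of order $T^{1/3}$ without overlap, $\log T$ with independent coefficients, and $\log T/\log(2K)$ with blocks of size $K$. It stays bounded exactly when $K$ grows at least like a power of $T$. With $K=\sqrt T$ it is bounded for the multiresolution front end and diverges for every sliding window.

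***Remark 2.*** Theorem 3 bears on the design in [1]. Coupling a channel across disjoint windows does not improve the order of the likelihood error, because cutting the record creates dependence *between* channels. The condition on $W$ only excludes windows too short to resolve the spectrum. Theorem 2 shows that overlap is compatible with the independence sought in [1], since the windows of Section III-A overlap and still give independent coefficients for white noise.

***Remark 3.*** By the chain rule for relative entropy, $T\mathcal K$ bounds the expected divergence between the exact posterior of $S$ and the posterior computed from the best factorized likelihood. Our lower bounds concern the likelihood itself. They are not bounds on the risk of a particular spectral estimate.

***Remark 4.*** Theorems 1 and 2 concern complex data. For real data, Wilson bases [18] avoid the Balian–Low obstruction by pairing positive and negative frequencies, and we make no claim in that setting. Non-orthogonal transforms, and log-spectra that are rough in time such as paths of a first-order autoregression, are also outside our assumptions.

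## V. Concluding Remarks

The error of a factorized spectrogram likelihood depends on both the size and the arrangement of its blocks. Disjoint windows lose a power of the spread. Overlapping orthogonal windows reduce the loss to a logarithm, and for single coefficients no basis improves on them to leading order. For larger blocks the logarithm can be divided by $\log(2K)$, but this requires leaving the sliding window class. The exact constant for $K\ge2$ remains open.

## Appendix A: Proof of Proposition 1

*1) Leakage.* Expanding $P_b$ in the basis $(U_z)$ gives

$$
\|P_bU_kP_b\|_F^2=\operatorname{tr}(P_bU_kP_bU_k^*)=\int|\operatorname{tr}P_bU_z|^2e^{2\pi iz\wedge k}dz.
$$

Hence $\nu(dz)=T^{-1}\sum_b|\operatorname{tr}P_bU_z|^2dz$ is a probability measure, and

$$
\mathcal L(k)=\int(1-\cos2\pi z\wedge k)\,d\nu,\qquad\mathcal L=\int(1-r)\,d\nu.\tag{9}
$$

The first claim follows from (A2) and $|z\wedge k|\le|z||k|$.

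*2) Upper bound.* The block matrix $\begin{pmatrix}\operatorname{Op}(S)&I\\ I&\operatorname{Op}(1/S)\end{pmatrix}$ is an integral of positive semidefinite matrices. Therefore $\Gamma^{-1}\preceq\Gamma':=\operatorname{Op}(1/S)$. Fischer's inequality $\det A\le\det\Phi(A)$ and $\log x\le x-1$ give

$$
\log\det\Phi(\Gamma)-\log\det\Gamma\le\operatorname{tr}\big(\Phi(\Gamma)\Phi(\Gamma')\big)-T=\iint\Big(\frac{S(z)}{S(z')}-1\Big)\Omega(z,z')\,dz\,dz',
$$

where $\Omega(z,z')=\sum_b|\langle P_b\varphi_z,\varphi_{z'}\rangle|^2$. The bracket has mean $e^{\kappa(1-r(z-z'))}-1\le C(1-r(z-z'))$. By (5),

$$
\iint e^{2\pi i(z-z')\wedge k}\,\Omega\,dz\,dz'=T\chi(k)^2(1-\mathcal L(k)).
$$

Thus $\mathcal K\le C\int[1-\chi(k)^2(1-\mathcal L(k))]\,d\mu\le C(\sigma+\mathcal L)$.

*3) Lower bound.* Adding independent white noise cannot increase a divergence. So the bracket in (6) is at least its value with $A=I+\Gamma$ in place of $\Gamma$.

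Let $D=\sum_b\pm P_b$ with independent fair signs. Put $A'=DAD$, $R=A^{-1}$ and $R'=DRD$. Then $\Phi(A')=\Phi(A)$ and $A+A'=A(R+R')A'$. Fischer's inequality gives

$$
\log\det\Phi(A)-\log\det A\ge\log\det\tfrac{R+R'}2-\tfrac12\log\det R-\tfrac12\log\det R'\ge\tfrac18\|R-R'\|_F^2 .
$$

The last step holds because $-\log\det$ is $1$-strongly convex on $0\prec R\preceq I$. Averaging over the signs yields $T\mathcal K\ge\frac14\mathbb E\|R-\Phi(R)\|_F^2$.

Write $M^z=U_zMU_z^*$. By stationarity $R^z$ has the same law as $R$, so the coefficients of $R$ in the basis $(U_k)$ are orthogonal random variables. With (9) this gives

$$
\mathbb E\|R-\Phi(R)\|_F^2=\tfrac12\int\mathbb E\|R-R^z\|_F^2\,\nu(dz).\tag{10}
$$

Let $[M]_p=(T^{-1}\mathbb E\operatorname{tr}|M|^p)^{1/p}$. Put $\Delta=\Gamma^z-\Gamma=A(R-R^z)A^z$. Hölder's inequality gives

$$
[\Delta]_2^2\le[R-R^z]_2\,[A]_6^2\,[\Delta]_6 .
$$

For real $u$, Jensen's inequality in an eigenbasis gives $\operatorname{tr}|\operatorname{Op}(u)|^6\le\int|u|^6dz$. Hence $[A]_6\le C$ and $[\Delta]_6\le C(1-r(z))^{1/2}$.

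The function $\mathbb E\,S(z)S(0)=e^{\kappa+\kappa r(z)}$ has Fourier coefficients at least $\kappa\mu(\{k\})$, as its power series in $r$ shows. Also $\chi\ge\frac12$ on the support of $\mu$. By (5), $[\Delta]_2^2\ge c(1-r(z))$. It follows that $[R-R^z]_2^2\ge c(1-r(z))$, and (9) and (10) give $\mathcal K\ge c\mathcal L$. ∎

## Appendix B: A Winding Inequality

For Hermitian $H$ and real $a$, let $\operatorname{tr}(H-a)_+$ be the sum of $(x-a)_+$ over the eigenvalues $x$ of $H$.

**Lemma 1.** *Let $H_1,\dots,H_m$ be Hermitian $T\times T$ matrices with $\sum_p\operatorname{tr}H_p=0$. Suppose $e^{iH_1}\cdots e^{iH_m}=e^{-2\pi i\alpha}I$ with $\alpha>0$. Then, for all $a_p\ge0$,*

$$
\sum_p\operatorname{tr}(H_p-a_p)_+\ge T\alpha\Big(2\pi-2\pi\alpha-\sum_pa_p\Big).
$$

*Proof.* Put $a=\sum_pa_p$. We may assume that the bracket is positive. Follow the path made of the pieces $e^{iH_1}\cdots e^{iH_{p-1}}e^{isH_p}$, $0\le s\le1$.

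By Rellich's theorem [19, Ch. II], an analytic one-parameter family of unitary matrices has analytic eigenvalues and orthonormal eigenvectors. So the eigenphases $\vartheta_j$ can be chosen continuous along the path, starting at zero. On the $p$th piece $\vartheta_j'=\langle H_pv_j,v_j\rangle$ for an orthonormal basis $(v_j)$.

The final phases thus sum to $\sum_p\operatorname{tr}H_p=0$. They have the form $\vartheta_j=2\pi(n_j-\alpha)$ with integers $n_j$, so $\sum_jn_j=T\alpha$. For every integer $n_j$,

$$
(\vartheta_j-a)_+\ge n_j(2\pi-2\pi\alpha-a).
$$

On the other hand, $\sum_j(\vartheta_j'-a_p)_+\le\operatorname{tr}(H_p-a_p)_+$ by Jensen's inequality. Integration along the path gives $\sum_j(\vartheta_j-a)_+\le\sum_p\operatorname{tr}(H_p-a_p)_+$, which completes the proof. ∎

## Appendix C: Proof of Theorem 1

### A. Lower Bounds

Let $\tau_1$ and $g_1$ be the largest lag and Doppler shift in the support of $\mu$. Put $X=U_{(\tau_1,0)}$, $Y=U_{(0,g_1)}$ and $\theta=\tau_1g_1\in[\sigma,C_0^2\sigma]$. Then $XY=e^{-2\pi i\theta}YX$. Since $K\le c/\sigma$, we may assume that $K\theta$ is small, and in particular at most $\frac12$. Define

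$$
\mathcal E_b=\|(I-P_b)XP_b\|_F^2+\|(I-P_b)YP_b\|_F^2,\qquad\mathcal E=\sum_b\mathcal E_b .
$$

Proposition 1 gives $\mathcal E\le CT\mathcal K$. We write $\|\cdot\|_1$ for the trace norm. Every unitary $V$ equals $e^{iH}$ for a Hermitian $H$ with $\|H\|\le\frac\pi2\|V-I\|$, in both the trace and Frobenius norms.

*1) Block diagonal approximation.* Let $X_b,Y_b$ be unitary polar factors of the compressions of $X,Y$ to the range of $P_b$. If $s_p$ are the singular values of the compression of $X$, then

$$
\|X_b-P_bXP_b\|_1=\sum_p(1-s_p)\le\sum_p(1-s_p^2)=\|(I-P_b)XP_b\|_F^2 .
$$

Also $\|X-\bigoplus_bX_b\|_F^2$ equals $2\sum(1-s_p)$, summed over all blocks. The same holds for $Y$. Hence

$$
X=e^{iH}\textstyle\bigoplus_bX_b,\qquad Y=e^{iH'}\bigoplus_bY_b,\qquad\|H\|_F^2+\|H'\|_F^2\le5\mathcal E.\tag{11}
$$

*2) Commutators within a block.* Write $P=P_b$. Compressing the relation $XY=e^{-2\pi i\theta}YX$ gives

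$$
PXPYP-e^{-2\pi i\theta}PYPXP=-PX(I-P)YP+e^{-2\pi i\theta}PY(I-P)XP .
$$

The right side has trace norm at most $\mathcal E_b$, because $\|PV(I-P)\|_F=\|(I-P)VP\|_F$ for unitary $V$. Therefore

$$
\|X_bY_b-e^{-2\pi i\theta}Y_bX_b\|_1\le3\mathcal E_b.\tag{12}
$$

So $X_bY_bX_b^*Y_b^*=e^{iM_b}$ with $\|M_b+2\pi\theta I\|_1\le5\mathcal E_b$.

A commutator has determinant one, so $\operatorname{tr}M_b\in2\pi\mathbb Z$. Moreover $|\operatorname{tr}M_b|\le2\pi K\theta+5\mathcal E_b\le\pi+5\mathcal E_b$. If this trace is nonzero, it is therefore at most $10\mathcal E_b$ in modulus. Subtracting it from one eigenvalue leaves $e^{iM_b}$ unchanged. We may thus assume

$$
\operatorname{tr}M_b=0,\qquad\|M_b+2\pi\theta I\|_1\le15\mathcal E_b.\tag{13}
$$

*3) Commuting replacement.* If $\mathcal E_b\ge\theta$, there are commuting unitaries within trace distance $CK^3\sqrt{\mathcal E_b}$ of $X_b$ and $Y_b$. We prove this by eigenvalue clustering, as in [20].

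By (12), $\|X_bY_b-Y_bX_b\|_F\le\epsilon:=10\sqrt K\,\mathcal E_b$. Link two eigenvalues of $X_b$ if their distance is at most $\sqrt\epsilon$. Each connected cluster has diameter at most $K\sqrt\epsilon$. Replacing the eigenvalues in each cluster by one of them changes $X_b$ by at most $K^2\sqrt\epsilon$ in trace norm.

The entries of $Y_b$ between different clusters have total Frobenius norm at most $\sqrt\epsilon$. Replace $Y_b$ by the direct sum of the polar factors of its compressions to the clusters. As in Step 1, this changes $Y_b$ by at most $\sqrt{2\epsilon}$ in Frobenius norm. The two new matrices commute, and the claim follows.

*4) One inequality at each scale.* Fix $s\in[\sqrt\theta,\frac18]$ and put $n=\lfloor1/(4s)\rfloor\ge1/(8s)$. Call a block *low* if $\mathcal E_b\le s^2$, *high* if $\mathcal E_b>K^6s^2$, and *middle* otherwise. Apply Step 3 to the high blocks. This gives block diagonal unitaries $\tilde X,\tilde Y$ with

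$$
X=e^{iH}e^{iQ}\tilde X,\qquad Y=e^{iH'}e^{iQ'}\tilde Y,\qquad\|Q\|_1+\|Q'\|_1\le CK^3\sum_{\rm high}\sqrt{\mathcal E_b}.
$$

Their commutator is $e^{iM}$, where $M$ is zero on the high blocks and equals $M_b$ on the others.

Now consider the loop $X^nY^nX^{-n}Y^{-n}=e^{-2\pi in^2\theta}I$. Move all factors $\tilde X^{\pm1},\tilde Y^{\pm1}$ to the right. The loop becomes a product of $n$ unitary conjugates of each of $e^{\pm iH},e^{\pm iH'},e^{\pm iQ},e^{\pm iQ'}$, followed by $\tilde X^n\tilde Y^n\tilde X^{-n}\tilde Y^{-n}$. This last factor is a product of $n^2$ unitary conjugates of $e^{iM}$. The traces of all the exponents sum to zero.

Apply Lemma 1 with threshold $s$ for $\pm H,\pm H'$, threshold $0$ for $\pm Q,\pm Q'$, and threshold $15s^2$ for $M$. The thresholds sum to less than $2$, and $\alpha=n^2\theta\le\frac1{16}$. The bracket in the lemma therefore exceeds $3$. By (13), low blocks contribute nothing to $\operatorname{tr}(M-15s^2)_+$, and a middle block contributes at most $15\mathcal E_b$. Dividing by $n^2$, we obtain

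$$
3T\theta\le8s\big[\operatorname{tr}(|H|-s)_++\operatorname{tr}(|H'|-s)_+\big]
+CsK^3\sum_{\mathcal E_b>K^6s^2}\sqrt{\mathcal E_b}
+15\sum_{s^2<\mathcal E_b\le K^6s^2}\mathcal E_b.\tag{14}
$$

*5) Integration over scales.* Integrate (14) against $ds/s$ on $[\sqrt\theta,\frac18]$. By (11), the first term contributes at most $20\mathcal E$. The second contributes at most $C\mathcal E$. A block is middle on a range of logarithmic length at most $3\log K$, so the third contributes at most $45\mathcal E\log K$. Hence

$$
3T\theta\log\frac1{8\sqrt\theta}\le C\mathcal E\log(2K),
$$

which proves (i).

For a sliding window, all $\mathcal E_b$ equal $K\mathcal E/T$, since conjugation by $U_z$ changes $X$ and $Y$ only by phases. If $\mathcal E/T\ge\sqrt{\theta/K}$, then (iii) is immediate. Otherwise every block is low for $s\ge(K\theta)^{1/4}$. Integrating (14) from that point to $\frac18$ gives

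$$
20\,\mathcal E\ge3T\theta\log\frac{1}{8(K\theta)^{1/4}},
$$

which proves (iii). ∎

### B. Upper Bound

The case $K<4$ follows from Theorem 2, whose proof does not use Theorem 1. Let $K\ge4$ and $k\in\operatorname{supp}\mu$. In the coordinates $\xi$, the shift $k$ becomes $k'=(\tau/W,Wg)$. For $c_1$ small, $|k'|_\infty\le2^{-J}/12$.

For $\iota\ne00$, the function $\Psi_{j,\iota}$ is supported in $\frac132^{-j}\le|\xi|_\infty\le\frac432^{-j}$. Its derivatives of order $p$ are $O(2^{jp})$. The coarse functions are supported in $|\xi|_\infty\le\frac232^{-J}$. By (7), the vector $U_kx_{j,\iota,n}-e^{2\pi in\cdot k'}x_{j,\iota,n}$ is represented, up to a constant phase, by

$$
2^je^{-2\pi in\cdot\xi}\big[a_k(\xi)\Psi_{j,\iota}(\xi-k')-\Psi_{j,\iota}(\xi)\big].
$$

The bracket is supported in $\frac142^{-j}\le|\xi|_\infty\le\frac{17}{12}2^{-j}$. The derivatives of $F$ of order $p$ are $O(|\xi|^{-p})$. Hence those of the bracket are $O(\sqrt\sigma\,2^{j}2^{jp})$ for $0\le p\le4$.

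Two bounds follow. First, a detail atom of scale $j$ leaks energy at most $C\sigma4^j$ out of its block. Second, it couples only to detail atoms with $|j-j'|\le2$, and to coarse atoms only if $j\ge J-1$. For distinct detail atoms,

$$
|\langle U_kx_{j,\iota,n},x_{j',\iota',n'}\rangle|\le C\sqrt\sigma\,2^j\big(1+2^{-j}\operatorname{dist}(n,n')\big)^{-2}.\tag{15}
$$

To see (15), multiply the bracket by $\overline{\Psi_{j',\iota'}}$. Integration by parts bounds the Fourier coefficient of the product at $v\in\mathbb Z^2$ by $C\sqrt\sigma\,2^{-j}(1+2^{-j}|v|)^{-4}$. The inner product is $2^{j+j'}$ times a grid average. That average is the sum of these coefficients over $v\equiv n-n'$ modulo $(W,N)$, and $W,N\ge2^j$.

There are $3T4^{-j}$ detail atoms of scale $j$, so each scale leaks at most $C\sigma T$. We use this for the two lowest and two highest scales of each group.

At any other scale $j$, all partners lie in the same group. By (15), an atom at distance $d$ from the complement of its square leaks at most $C\sigma4^j(1+2^{-j}d)^{-2}$. Averaging over the square shows that this scale leaks at most $C\sigma T\,2^{j-j_1}$. These bounds form a geometric series, so each group leaks at most $C\sigma T$.

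The coarse atoms number $T4^{-J}\le C\sigma T$, and each leaks at most one. Therefore $\mathcal L\le C\sigma(1+J/L)$. Since $J\le C\ell$ and $L\ge c\log(2K)$, Proposition 1 gives (ii). ∎

## Appendix D: Proof of Theorem 2

### A. Reduction to Single Atoms

For a unit vector $x$, the function $q_x(z)=|\langle x,\varphi_z\rangle|^2$ is a probability density by (5). For a density $q$, define $\mathcal J(q)=\mathbb E\log\int e^hq\,dz$. For an orthonormal basis $(x_j)$,

$$
\mathcal K=\frac1T\sum_j\mathcal J(q_{x_j})-\frac1T\mathbb E\log\det\Gamma .
$$

We use the Berezin–Lieb inequalities [21] in the form

$$
\int h\,dz\le\log\det\Gamma\le\int\log\langle\Gamma\varphi_z,\varphi_z\rangle\,dz .
$$

The first is Jensen's inequality in an eigenbasis of $\Gamma$, and the second is Jensen's inequality in the states $\varphi_z$. Thus $0\le T^{-1}\mathbb E\log\det\Gamma\le\mathcal J(q_\varphi)$.

Subtracting $h(0)$ from $h$ and applying Jensen's inequality gives

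$$
\mathcal J(q)\le\log\int e^{\kappa(1-r)}q\,dz\le\kappa\int(1-r)q\,dz+C\int(1-r)^2q\,dz.\tag{16}
$$

By (5),

$$
\int(1-r)q_x\,dz=\tfrac12\int\|U_kx-x\|^2\,d\mu+O(\sigma).\tag{17}
$$

In particular $\mathcal J(q_\varphi)\le C\sigma$, and so

$$
\mathcal K=\frac1T\sum_j\mathcal J(q_{x_j})+O(\sigma).\tag{18}
$$

### B. A Sharp Bound on the Mean Spread

Put $B=\sigma^{-1/2}\ell^{-2}$ and $\beta=B/\ell$.

**Lemma 2.** *For every orthonormal basis $(x_j)$ and all points $z_j\in\mathbb G$,*

$$
\mathcal V:=\frac1T\sum_j\int\min(|z-z_j|^2,\beta^2)\,q_{x_j}(z)\,dz\ge\frac1{2\pi}\log\beta-C .
$$

*Proof.* Work in the coordinates $(t/w,wf)$, in which $\wedge$ is the usual area form. Put $\rho=1/\beta$, so that $\delta/\rho\le C\ell^{-3}$. For an angle $\omega$, let $k_\omega\in\Lambda$ be a nearest point to $\rho(\cos\omega,\sin\omega)$, chosen so that $k_{\omega+\pi}=-k_\omega$.

Define the commuting unitaries $D_k$ by $D_kx_j=e^{2\pi iz_j\wedge k}x_j$. Write $U_k=e^{iH_k}D_k$ with the spectrum of $H_k$ in $[-\pi,\pi]$. For each pair $\pm k$ we can arrange that $H_{-k}=-D_k^*H_kD_k$.

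Fix $a\in[\rho,\frac14]$ and let $m=2\lfloor\pi/(2a)\rfloor$. The vectors $k_{\omega+2\pi p/m}$, $p=1,\dots,m$, are the edges of a closed, centrally symmetric polygon. Comparison with the regular polygon of side $\rho$ shows that its signed area is

$$
\alpha=\frac{m^2\rho^2}{4\pi}\big(1+O(a^2+\delta/\rho)\big)>0 .
$$

By (1), the product of the corresponding shifts is $e^{-2\pi i\alpha}I$. The product of the $D_k$ is $I$, and the traces of the $H_k$ cancel in pairs. Moving the $D_k$ to the right only conjugates the $H_k$, so Lemma 1 applies with all thresholds equal to $a$.

We have $\pi-2a\le ma\le\pi$. Averaging over $\omega$ and dividing by $m$ gives

$$
\operatorname*{avg}_\omega\operatorname{tr}(H_{k_\omega}-a)_+\ge\frac{\pi T\rho^2}{4a}\Big(1-C\Big(a+\frac\delta\rho+\frac{\rho^2}{a^2}\Big)\Big).\tag{19}
$$

For $0\le x\le\pi$,

$$
\int_0^{1/4}(x-a)_+\cos a\,da\le1-\cos x .
$$

Indeed, for $x\le\pi/2$ the integral over $[0,x]$ equals the right side, and for $x>\pi/2$ the left side is less than one. Multiply (19) by $\cos a$ and integrate over $[\rho,\frac14]$. The spectra of $H_k$ and $H_{-k}$ are opposite, so

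$$
\tfrac12\operatorname*{avg}_\omega\operatorname{tr}(I-\cos H_{k_\omega})\ge\frac{\pi T\rho^2}{4}(\log\beta-C).\tag{20}
$$

Now $\operatorname{tr}\cos H_k=\operatorname{Re}\operatorname{tr}(U_kD_k^*)$. By (5), for $k=k_\omega$,

$$
\operatorname{tr}(I-\cos H_k)\le\sum_j\int\big(1-\cos2\pi(z-z_j)\wedge k\big)q_{x_j}(z)\,dz+CT\rho^2 .
$$

Finally, using $1-\cos u\le\min(2,u^2/2)$,

$$
\operatorname*{avg}_\omega(1-\cos2\pi z\wedge k_\omega)\le(1+C\delta/\rho)\,\pi^2\rho^2\min(|z|^2,\beta^2).
$$

Substitution in (20) gives $(1+C\delta/\rho)\pi^2\mathcal V\ge\frac\pi2\log\beta-C$, which proves the lemma. ∎

### C. Lower Bound

Let $\eta=1/\ell$. Fix $h$, draw $z$ from $q$, and put $V=h(z)-\int hq$. Write $\mathbb E_q$ for the average over $z$. For all real $x$,

$$
e^x-1-x\ge e^{-2\eta}\eta^2(1-\cos(x/\eta)),
$$

since $\eta^2(1-\cos(x/\eta))\le\frac12\min(x^2,4\eta^2)$. Hence

$$
\log\mathbb E_qe^V\ge(1-C\eta)\,\eta^2\big(1-\operatorname{Re}\mathbb E_qe^{iV/\eta}\big)\ge(1-C\eta)\frac{\eta^2}2\big(1-|\mathbb E_qe^{iV/\eta}|^2\big).
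$$

Averaging over the Gaussian field gives

$$
\mathcal J(q)\ge(1-C\eta)\frac{\eta^2}2\iint\big(1-e^{-\kappa(1-r(z-z'))/\eta^2}\big)q(z)q(z')\,dz\,dz'.
$$

Use (4) for $|z|\le B\ell$ and (A2) for larger $z$. They give $1-r(z)\ge(1-C/\ell)\,2\pi^2\sigma\min(|z|^2,B^2)$. Since $\sigma B^2/\eta^2=\ell^{-2}$, it follows that

$$
\mathcal J(q)\ge(1-C/\ell)\,\kappa\pi^2\sigma\,v(q),\qquad v(q):=\iint\min(|z-z'|^2,B^2)\,q(z)q(z')\,dz\,dz'.\tag{21}
$$

We claim that some $z_q\in\mathbb G$ satisfies

$$
\int\min(|z-z_q|^2,\beta^2)\,q\,dz\le\tfrac12(1+C/\ell)\,v(q)+\delta^2.\tag{22}
$$

This is clear if $v(q)\ge2\beta^2$. Otherwise choose $z_0$ with $\int\min(|z-z_0|^2,B^2)q\,dz<2\beta^2$. Let $\mathcal B_1,\mathcal B_2$ be the balls of radii $B/4,B/2$ about $z_0$, with masses $p_1\le p_2$. Then $p_1\ge1-32\ell^{-2}$. By (3), distances in $\mathcal B_2$ are Euclidean.

Let $\bar z$ be the conditional mean on $\mathcal B_2$. Count the pairs inside $\mathcal B_2$, and the pairs with one point in $\mathcal B_1$ and the other outside $\mathcal B_2$. Since $B/4\ge\beta$, this gives

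$$
v(q)\ge2p_1\Big[\int_{\mathcal B_2}|z-\bar z|^2q\,dz+(1-p_2)\beta^2\Big].
$$

Rounding $\bar z$ to the grid proves (22).

Combining (18), (21), (22) and Lemma 2, we get

$$
\mathcal K\ge(1-C/\ell)\,2\kappa\pi^2\sigma\Big(\frac{\log\beta}{2\pi}-C\Big)-C\sigma .
$$

Since $\log\beta=\frac12\ell-3\log\ell$, this is the stated bound.

### D. Upper Bound

Let $|k|\le4C_0\sqrt\sigma$. By (7), $\|U_k\gamma-\gamma\|^2$ is the mean of $|a_k-1|^2$ over the cell. The region $|\zeta|\le10C_0\sqrt\sigma$ has mass $O(\sigma)$. Outside it, the local form of $F$ gives

$$
|a_k-1|^2=\frac{(k\wedge\zeta)^2}{|\zeta|^4}+O\Big(\frac{|k|^2}{|\zeta|}+\frac{|k|^3}{|\zeta|^3}\Big).
$$

The error terms have mean $O(\sigma)$. By (3), replacing the grid sum of the main term by an integral also costs $O(\sigma)$. Integration in polar coordinates then yields

$$
\|U_k\gamma-\gamma\|^2=\tfrac\pi2|k|^2\ell+O(\sigma).
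$$

Since $\int|k|^2d\mu=2\sigma$, (17) gives $\int(1-r)q_\gamma\,dz=\frac\pi2\sigma\ell+O(\sigma)$. The same argument with $\mu*\mu$ in place of $\mu$ gives $\int(1-r^2)q_\gamma\,dz=\pi\sigma\ell+O(\sigma)$. Because $(1-r)^2=2(1-r)-(1-r^2)$, we obtain $\int(1-r)^2q_\gamma\,dz=O(\sigma)$.

All shifts of $\gamma$ have the same value of $\mathcal J$. Equations (16) and (18) now give $\mathcal K\le\frac{\pi\kappa}2\sigma\ell+C\sigma$. ∎

## Appendix E: Proof of Theorem 3

Refining a front end can only increase $\mathcal L$, so it suffices to treat full channels. Take $\tau_1$ and $g_1$ as in Appendix C. Then $1\le\tau_1\le W/2$, and $g_1\le C\sigma$ is small.

Modulation by $g_1$ acts within each window. Put $\bar t=(W-1)/2$. Symmetry of the envelope and Jensen's inequality give

$$
\Big|\sum_t|u_j(t)|^2e^{2\pi ig_1t}\Big|^2\le\sum_t|u_j(t)|^2\cos^2\big(2\pi g_1(t-\bar t)\big).
$$

Since $\sum_j|u_j(t)|^2=1$,

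$$
\mathcal L(0,g_1)\ge\frac1W\sum_{t=0}^{W-1}\sin^2\big(2\pi g_1(t-\bar t)\big)\ge c\min(1,g_1^2W^2).\tag{23}
$$

If $N=1$, then $g_1W\ge1$, and (23) with Proposition 1 already proves the lower bound. Let $N\ge2$.

Delaying a copy of $u_j$ by $\tau_1$ produces a coefficient $d_j$ on the same copy and a coefficient $d_j'$ on the next copy. These are the diagonal entries, in the basis $(u_j)$, of two partial isometries of ranks $W-\tau_1$ and $\tau_1$. Hence $\sum_j|d_j|\le W-\tau_1$ and $\sum_j|d'_j|\le\tau_1$.

Moreover $|d_j|\le1$. Also $|d_j'|\le\frac12$, because $d_j'$ pairs the first $\tau_1$ entries of the unit vector $u_j$ with its last $\tau_1$ entries, and these sets are disjoint. Thus

$$
\mathcal L(\tau_1,0)=1-\frac1W\sum_j\big(|d_j|^2+|d'_j|^2\big)\ge\frac{\tau_1}{2W}.\tag{24}
$$

We have $(\tau_0/W)^2(g_0W)^2=\sigma^2$, so one of $\tau_0/W$ and $g_0^2W^2$ is at least $\sigma^{2/3}$. Proposition 1, (23) and (24) give $\mathcal K\ge c\sigma^{2/3}$.

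Conversely, let $x$ be an atom of the windowed DFT and $k\in\operatorname{supp}\mu$. Then $U_kx$ is within squared distance $C(|\tau|/W+g^2W^2)$ of a multiple of $x$. Hence $\mathcal L\le C(\tau_0/W+g_0^2W^2)$. Choose a power of two $W\asymp\tau_0\sigma^{-2/3}$, which lies between $2C_0\tau_0$ and $T$ for small $\sigma$. Proposition 1 completes the proof. ∎
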